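# Solving Dense Well-Conditioned Systems in Time Almost Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bianchini, Fanelli, and Gori solve a dense linear system of order $n$ to relative accuracy $\varepsilon$ in $\Theta(n^2k^2\log(k/\varepsilon))$ operations, where $k$ is the condition number. Conjugate gradients take $O(n^2K)$ operations, with $K=k\lceil\log(1/\varepsilon)\rceil$. We prove that the exponent of $K$ can be made arbitrarily small. For all fixed $\eta>0$ and $\gamma<1/2$, a deterministic algorithm takes $O(n^2K^\eta)$ operations whenever $K\le 2^{(\log n)^\gamma}$. The data are fixed-point numbers, operations on numbers of comparable length have unit cost, and bounds on the extreme singular values are given. In the same range of $K$, a dense quadratic system whose Jacobian satisfies such bounds on the initial level set is solved in $O(n^3(k^\eta+\log\log(4/\varepsilon)))$ operations. Both results rest on an encoding of a matrix that is cheap to compute and makes every later product with it much faster. The results are asymptotic, and their constants are very large.

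**Index Terms**—Computational complexity, dense linear systems, quadratic systems, condition number, matrix-vector products.

## 1 INTRODUCTION

Reading a dense linear system $Ax=b$ of order $n$ takes $n^2$ operations, and it is natural to ask which systems can be solved at nearly that cost. Bianchini, Fanelli, and Gori [1] reach relative accuracy $\varepsilon$ by gradient descent in $\Theta(n^2k^2\log(k/\varepsilon))$ operations, $k$ being the condition number. This matches the reading cost when $k$ and $\varepsilon$ are constants.

Krylov methods improve the dependence on $k$. Conjugate gradients [2] or Chebyshev iteration [3] on the normal equations use $O(K)$ products, and so $O(n^2K)$ operations, where

$$K=k\lceil\log(1/\varepsilon)\rceil .$$

Dereziński, Epperly, and Meyer [4] showed that even randomized algorithms need $\Omega(K)$ products in the worst case if they see $A$ only through products with $A$ and $A^T$. Entrywise access helps when the spectrum has additional structure, such as a few large singular values [5]. Direct methods cost $n^{\omega+o(1)}$, where a recent preprint gives $\omega\le 9/4$ [6], and Kelner's algorithm [7] is aimed at sparse matrices. None of these removes the factor $K$ for a general dense, well-conditioned matrix.

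Another possibility is to make each product cheaper by preprocessing $A$. Table methods [8], [9], [10] save one or two logarithmic factors. Larsen and Williams [11] save a factor $2^{\Omega(\sqrt{\log n})}$ over the Boolean semiring, but Boolean products do not give the sums needed here. Alman and Vassilevska Williams [12] obtain polynomial savings for variants in which a hint about the vector arrives in advance. A linear solver has no such hint, and it must also pay for its own preprocessing.

For quadratic systems, [1] gives an estimate analogous to the linear bound. With dense coefficients, however, one evaluation of the Jacobian already takes $n^3$ operations. Under the assumptions of Section 4, the guarantees for Gauss-Newton methods [13], [14] give $O(n^3(k^2+\log\log(4/\varepsilon)))$ operations.

In this paper we show that, for fixed $\eta>0$ and $\gamma<1/2$ and in the model of Section 2, a linear system with given singular value bounds and $k\le n$ can be solved in

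$$O\Big(n^2\big(K^{\eta}+K\,2^{-(\log n)^\gamma}\big)\Big) \tag{1}$$

operations. For $K\le2^{(\log n)^\gamma}$, this is within a factor $O(K^\eta)$ of the reading cost. For instance, if $k=(\log n)^{100}$ and $\varepsilon=1/n$, the cost is $n^2$ times an arbitrarily small power of $\log n$. In the same range of $K$, the term $k^2$ for quadratic systems becomes $k^\eta$. The lower bound of [4] is respected: we still perform about $K$ products, but each reads only a small part of an encoding of $A$.

The encoding borrows several ideas. Its base case adapts the repair structure of zigzag storage codes [15]. Its recursive step uses the set systems of Nisan and Wigderson [16] and a majority identity related to modulus amplification [17] and to the degree-halving argument of Croot, Lev, and Pach [18]. It was also guided by work on the download rate of homomorphic secret sharing [19].

Section 2 presents the encoding. Sections 3 and 4 apply it to linear and quadratic systems, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

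## 2 REPEATED PRODUCTS WITH A FIXED MATRIX

Logarithms are in base 2, and norms are Euclidean or spectral. We use a random access machine with word length $w$, where $\log(n/\varepsilon)\le w\le n$. The data are fixed-point numbers with $O(w)$ bits. Arithmetic (including integer division), comparisons, and memory accesses on $O(w)$-bit numbers have unit cost. For $\varepsilon=n^{-O(1)}$ one may take $w=O(\log n)$. Implied constants may depend on $\eta$ and $\gamma$.

Products are computed exactly in the ring $\mathcal R=\mathbb Z/(2^{w'}+1)$ of Schönhage and Strassen [20], where $w'=\Theta(w)$ is a sufficiently large power of two. For a power of two $q$ with $2\le q\le w'$, the element $\zeta=2^{2w'/q}$ satisfies $\zeta^{q/2}=-1$, and 2 is invertible. Consequently, if $H$ is a product of cyclic groups of orders dividing $q$, the Fourier transform is a ring isomorphism from the group ring $\mathcal R[H]$ to $\mathcal R^H$. It sends each group element to a vector of powers of $\zeta$.

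We first study a block with $N$ rows and $D$ columns.

**Definition 2.1.** *A $D$-scheme consists of a number of rows $N$, matrices $E$ and $R$, and matrices $Z(x)$ for $x\in\{0,1\}^D$, such that*

$$R\,Z(x)\,E\,(c_1,\dots,c_D)=\sum_{j=1}^D x_jc_j\qquad\text{for all }c_1,\dots,c_D\in\mathcal R^N.$$

*It has storage $\sigma\ge D$ if $E$ has $\sigma N$ outputs, called cells. It has reading cost $\tau\geq 1$ if every $Z(x)$ has at most $\tau N$ nonzero entries. It has size $\Lambda$ if, whenever $w'\ge\log\Lambda$:*

1. *all matrix dimensions are at most $\Lambda$;*
2. *$E$ is computed by a straight-line program with $(\log\Lambda)^{O(1)}$ instructions per cell;*
3. *this program, $R$, and any given $Z(x)$ can be written down in $\Lambda^{O(1)}$ operations.*

*A family of $D$-schemes has exponent $\alpha\in(0,1]$ if $\sigma\le D^{1+o(1)}$ and $\tau\le D^{1-\alpha+o(1)}$ as $D\to\infty$.*

Thus $E$ encodes the data, $Z(x)$ reads a few cells, and $R$ decodes. The matrix $R$ may be expensive. Since it does not depend on $x$, it can be applied once to the sum of many blocks.

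**Lemma 2.1.** *There is a family of exponent 1 with $\log\Lambda=O(2^D\log(D+1))$.*

**Proof.** Given in the Appendix. □

These schemes are far too large. The next lemma shrinks them by giving up half of the exponent.

**Lemma 2.2.** *From a family of exponent $\alpha$ and size $\Lambda_0(D)$, one obtains a family of exponent $\alpha/2$ and size $\Lambda_1(D)$. With $\ell=\log D$ large,*

$$\log\Lambda_1(D)=O\big(\ell^2\log^4\ell+\ell\log\Lambda_0(D')\big),$$

*where $D'$ depends on $D$ and satisfies $\log D'=O(\log^2\ell)$.*

**Proof.** Given in the Appendix. □

The idea is to replace each scalar $x_j$ by an operator $\Phi_j=x_jI+\Delta_j$. The operators $\Phi_j$ of all columns depend on $x$ through the same few convolutions, so the columns can be added up during preprocessing. The error $\Delta_j$ has a small range, so it can be recovered from a few cells. A majority vote among many copies of $\Phi_j$ multiplies these savings.

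Three applications of Lemma 2.2 give the following result.

**Theorem 2.1.** *Fix $\eta>0$ and $0<\gamma<1/2$, and let $G$ be an integer with $2\le G\le2^{(\log n)^\gamma}$. An $n\times n$ matrix $A$ can be preprocessed deterministically in $O(n^2G^\eta)$ operations so that, for every $x\in\{0,1\}^n$, the product $Ax$ is computed exactly in $O(n^2/G)$ operations.*

**Proof.** Given in the Appendix. □

To pass from binary vectors to general ones, we round them.

**Definition 2.2.** *A vector is $p$-short if it equals $\delta z$, where $\delta$ is a power of two, $z\in\mathbb Z^n$, and $\|z\|\le2^{p+1}\sqrt n$. For $v\ne0$, let $\delta$ be the largest power of two not exceeding $2^{-p}\|v\|/\sqrt n$. We write $[v]$ for the truncation of $v$ toward zero to multiples of $\delta$, and we set $[0]=0$.*

The vector $[v]$ is $p$-short, and

$$\|[v]\|\le\|v\|,\qquad\|v-[v]\|\le2^{-p}\|v\|. \tag{2}$$

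**Corollary 2.1.** *After the preprocessing of Theorem 2.1, the product of $A$ with a $p$-short vector, $1\le p=O(w)$, is computed exactly in $O(n^2(p+\log G)/G)$ operations.*

**Proof.** Given in the Appendix. □

## 3 THE CASE OF LINEAR SYSTEMS

We assume that bounds on the largest and smallest singular values of $A$ are given. After scaling by a power of two, which loses at most a constant factor in $k$, they read

$$\|A\|\le1,\qquad\|A^{-1}\|\le k, \tag{3}$$

where $k$ is a known integer. We assume $2\le k\le n$ and $0<\varepsilon\le1/2$.

The following iteration is an averaged Chebyshev recurrence that multiplies only by short vectors. Rounding uses $p=\lceil3\log k\rceil+13$. The other vector operations are carried out in fixed point with $O(w)$ bits.

**Algorithm 1:** Halving step

**Input:** Matrix $A$ satisfying (3); vector $r\ne0$.

**Output:** A $p$-short correction $d$.

**begin**

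  $T\leftarrow8k$; $\ f\leftarrow2A^T[r]$; $\ v_{-1}\leftarrow0$; $\ v_0\leftarrow0$;

  **for** $i\leftarrow0,\dots,T-2$ **do**

    $v_{i+1}\leftarrow2v_i-v_{i-1}-2A^T\big[A[v_i]\big]+f$;

  **return** $d\leftarrow\big[(v_0+\dots+v_{T-1})/T\big]$;

**end**

**Lemma 3.1.** *Under (3), Algorithm 1 uses $O(k)$ products with $p$-short vectors, and its output satisfies*

$$\|r-Ad\|\le\frac{\|A^{-1}r\|}{2k}.$$

*In particular, $\|r-Ad\|\le\frac12\|r\|$ and $\|d-A^{-1}r\|\le\frac12\|A^{-1}r\|$.*

**Proof.** Given in the Appendix. □

### 3.1 Refining the Solution

Higher accuracy comes from iterative refinement. Each correction is short, so the exact residual is also updated at the reduced cost of Corollary 2.1.

**Algorithm 2:** Encoded solver

**Input:** Matrix $A$ satisfying (3); vector $b$; accuracy $\varepsilon$; parameter $G$.

**Output:** An approximate solution $x$.

**begin**

  Preprocess $A$ and $A^T$ as in Theorem 2.1;

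  $x\leftarrow0$; $\ r\leftarrow b$;

  **repeat** $\lceil\log(1/\varepsilon)\rceil$ **times**

    **if** $\|r\|\le\varepsilon\|b\|/k$ **then return** $x$;

    $d\leftarrow$ output of Algorithm 1 for $r$;

    $x\leftarrow x+d$; $\ r\leftarrow r-Ad$;

  **return** $x$;

**end**

**Theorem 3.1 (Main result).** *Fix $\eta>0$ and $0<\gamma<1/2$. Suppose that (3) holds with a known integer $2\le k\le n$, let $0<\varepsilon\le1/2$, and put $K=k\lceil\log(1/\varepsilon)\rceil$. With a suitable $G$, Algorithm 2 returns $x$ such that*

$$\|x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|,\qquad\|Ax-b\|\le\varepsilon\|b\|,$$

*within the number of operations in (1). In particular, if $K\le2^{(\log n)^\gamma}$, it takes*

$$O\Big(n^2\big(k\log(1/\varepsilon)\big)^{\eta}\Big)$$

*operations, preprocessing included.*

**Proof.** Given in the Appendix. □

**Remark 3.1.** No symmetry, sparsity, or distribution of singular values is assumed. For $K>2^{(\log n)^\gamma}$, the theorem still improves on $O(n^2K)$, but only by a factor that is subpolynomial in $n$. Direct methods remain faster when $K$ is a large enough power of $n$.

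## 4 THE CASE OF QUADRATIC SYSTEMS

Consider the equations

$$F_j(x)=\tfrac12x^TA_jx+b_j^Tx-c_j=0,\qquad j=1,\dots,n,$$

with dense symmetric matrices $A_j$. The input now has $\Theta(n^3)$ entries. Let $x_0$ be a given starting point with $f_0=\|F(x_0)\|>0$, and let $J$ be the Jacobian. We assume that

$$\|J(x)\|\le1,\quad\|J(x)^{-1}\|\le k\qquad\text{whenever }\|F(x)\|\le f_0. \tag{4}$$

The Jacobian changes at each Newton step, but its update consists of products with the fixed matrices $A_j$. These can be encoded once.

**Theorem 4.1.** *Fix $\eta>0$ and $0<\gamma<1/2$. Suppose that (4) holds with a known integer $k\ge2$, that $0<\varepsilon\le1/2$, and that $k\lceil\log(1/\varepsilon)\rceil\le2^{(\log n)^\gamma}$. A point with $\|F(x)\|\le\varepsilon f_0$ can be computed deterministically in*

$$O\big(n^3(k^\eta+\log\log(4/\varepsilon))\big)$$

*operations.*

**Proof.** Given in the Appendix. □

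**Remark 4.1.** The starting point need not be close to a solution. No separate curvature bound is required, because (4) implies one.

## 5 CONCLUSIONS

For $k\lceil\log(1/\varepsilon)\rceil\le2^{(\log n)^\gamma}$ with $\gamma<1/2$, and with singular value bounds given, the factor $k^2\log(k/\varepsilon)$ of [1] and the factor $k\log(1/\varepsilon)$ of Krylov methods can be replaced by any positive power of $k\log(1/\varepsilon)$. Quadratic systems admit a similar improvement in $k$.

The algorithms depend on access to the entries of the matrix and on exact arithmetic with finite words. Their constants rule out practical use, and we report no experiments. The restriction $\gamma<1/2$ comes from the term $\ell^2$ in Lemma 2.2. We do not know whether the bound $O(n^2K^\eta)$ extends to condition numbers that are a small power of $n$.

## APPENDIX

### Proof of Lemma 2.1

Index the rows by the functions $s:\{0,1\}^D\to\{0,\dots,D\}$, so that $N=(D+1)^{2^D}$. Let $s^{y\to l}$ be $s$ with its value at $y$ changed to $l$. For $y\in\{0,1\}^D$, put $c_y(s)=\sum_jy_jc_j(s)$. The cells are the data $c_j(s)$ and the sums

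$$P_l(s)=\sum_{y:\,s(y)=0}c_y(s^{y\to l}),\qquad l=1,\dots,D.$$

Thus $\sigma=2D$, and each cell takes $O(D2^D)$ instructions.

Given $x$, read all cells at the rows $s$ with $s(x)=0$. There are $2DN/(D+1)<2N$ of them. They determine $c_x(s)$ at these rows. Every other row has the form $s^{x\to l}$ with $s(x)=0$ and $l\geq1$, and

$$c_x(s^{x\to l})=P_l(s)-\sum_{y\ne x:\,s(y)=0}c_y(s^{y\to l}).$$

Each row $s^{y\to l}$ on the right vanishes at $x$, so its data have been read. Hence $c_x$ is the image of the cells read under a linear map $R_x$.

Let $Z(x)$ copy these cells into a group of coordinates reserved for $x$, leaving the other groups zero. Let $R$ apply $R_y$ to the group of each $y$ and add the results. This gives a scheme with $\tau=2$. We may take $\Lambda=2^{D+1}DN$, and then $D2^D=O(\log^2\Lambda)$. □

### Proof of Lemma 2.2

For bounded $D$ we use the trivial scheme, so let $D$ be large.

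*Step 1: Parameters.* Choose powers of two $\rho\in[\log\ell,2\log\ell)$ and $d\in[\rho\ell,2\rho\ell)$. Put

$$q=\rho d,\quad m=\lceil\log\ell\rceil,\quad B=\{0,\dots,\rho-1\}^m,\quad M=|B|=\rho^m,$$

$$\lambda=\lfloor\ell\rfloor+1,\qquad D'=Mq\lambda,\qquad\Gamma=(\mathbb Z_q^{8q})^m.$$

Let $t$ be the least odd integer with $M^t\ge D$. Since $\rho\to\infty$, the numbers $2^m$, $q$, and $\lambda$ are all $M^{o(1)}$. We also have $\log D'=O(\log^2\ell)$, and

$$D'=M^{1+o(1)},\quad M^t=D^{1+o(1)},\quad2^t=D^{o(1)},\quad t\le\ell,\quad\log|\Gamma|=O(\ell\log^4\ell). \tag{5}$$

Let the given $D'$-scheme have $N'$ rows, storage $\sigma'$, reading cost $\tau'$, and size $\Lambda'$. Then $\sigma'=M^{1+o(1)}$ and $\tau'\le M^{1-\alpha+o(1)}$. Set

$$\Lambda=2^{t+1}D\,(|\Gamma|\Lambda')^t.$$

By (5), $\log\Lambda$ satisfies the bound in the lemma. Also $8qm\le\log\Lambda$, so the required roots of unity exist.

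For a linear map $L(x)$ depending on $x$, a *factorization* is an identity $L(x)=RZ(x)E$ with $R$ and $E$ independent of $x$. When maps are added, their numbers of cells and of nonzero entries of $Z$ add. Under Kronecker products, both numbers multiply. Suppose each of $t$ encoders has at least as many outputs as inputs and uses at most $e$ instructions per output. Applying them one at a time computes their Kronecker product with at most $te$ instructions per output.

*Step 2: Sums of convolutions.* Let $H$ be a product of at most $8qm$ cyclic groups of orders dividing $q$. Let $y_b\in\mathcal R[H]$, $b\in B$, depend on $x$, each being a sum of at most $D$ group elements. We claim that the map

$$(C_b)_{b\in B}\longmapsto\sum_{b\in B}y_bC_b,\qquad C_b\in\mathcal R[H]^{N'}, \tag{6}$$

has a factorization with $|H|N'\sigma'$ cells and at most $|H|N'\tau'$ nonzero entries.

At a frequency $\xi$, we have $\hat y_b(\xi)=\sum_{e=0}^{q-1}n_{b,e}\zeta^e$ with integers $0\le n_{b,e}\le D$. Write these integers in binary. Then $\sum_b\hat y_b(\xi)\hat C_b(\xi)$ is a combination, with coefficients in $\{0,1\}$, of the $D'$ vectors

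$$2^a\zeta^e\hat C_b(\xi)\in\mathcal R^{N'},\qquad b\in B,\quad0\le e<q,\quad0\le a<\lambda.$$

These vectors do not depend on $x$. Apply the $D'$-scheme at each frequency, and include the inverse transform in $R$. This proves the claim. The Fourier transform, taken one cyclic factor at a time, costs $O(q^2m)$ per entry. Hence the encoder uses $(\log\Lambda)^{O(1)}$ instructions per cell.

*Step 3: An approximation of $x_j$.* There are vectors $u_1,\dots,u_D\in\{0,1\}^{8q}$ with

$$\langle u_j,u_j\rangle=d,\qquad\langle u_i,u_j\rangle\le d/\rho\quad(i\ne j). \tag{7}$$

To find them, consider words of length $d$ over an alphabet of size $8\rho$. The fraction of words that agree with a given one in at least $d/\rho$ positions is at most

$$\binom d{d/\rho}(8\rho)^{-d/\rho}\le(\mathrm e/8)^{d/\rho}<1/D.$$

A greedy search therefore finds $D$ words with pairwise agreement below $d/\rho$. Let $u_j$ be the indicator of the set of (position, letter) pairs of the $j$th word.

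Write the elements of $\Gamma$ as $a=(a_1,\dots,a_m)$, and define

$$z_{j,b}=(b_1u_j,\dots,b_mu_j)\in\Gamma,$$

$$W_j=\{a:\ \langle u_j,a_r\rangle\bmod q\in[0,d)\text{ for all }r\}.$$

Define $W_j^+$ in the same way, with $[0,2d)$ in place of $[0,d)$. By (7), the translates $z_{j,b}+W_j$, $b\in B$, partition $\Gamma$. Again by (7),

$$z_{i,b}+W_j\subseteq W_j^+\qquad(i\ne j), \tag{8}$$

because $0\le b_r\langle u_i,u_j\rangle<d$.

Let $V=\mathcal R[\Gamma]^{N'}$. Every $c\in V$ has a unique expression $c=\sum_bz_{j,b}C_b$ with all $C_b$ supported on $W_j$, where multiplication is in the group ring. Let $Q_j:V\to V^B$ send $c$ to $(C_b)_b$. This map only moves coordinates. Define

$$Y(x)(C_b)_b=\sum_{b\in B}\Big(\sum_{i=1}^Dx_iz_{i,b}\Big)C_b,\qquad\Phi_j=Y(x)Q_j.$$

Let $x^{(j)}$ be $x$ with its $j$th entry set to zero. Then

$$\Phi_j=x_jI+\Delta_j,\qquad\Delta_j=Y(x^{(j)})Q_j. \tag{9}$$

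By Step 2, $Y(x)$ has a factorization with $\sigma'\dim V$ cells and at most $\tau'\dim V$ nonzero entries.

The error $\Delta_j$ is cheaper. By (8), its values are supported on $W_j^+$. Choose a position in which $u_j$ equals 1. Let $\Gamma_j$ be the quotient of $\Gamma$ obtained by reducing that position modulo $2d$ in each of the $m$ components. Adding $2d$ in that position adds $2d$ to $\langle u_j,a_r\rangle$. Hence the projection $\Gamma\to\Gamma_j$ restricts to a bijection on $W_j^+$, and

$$|\Gamma_j|=(2/\rho)^m|\Gamma|=2^m|\Gamma|/M.$$

The projection induces a homomorphism of group rings. We can therefore compute $\Delta_jc$ by projecting the components of $Q_jc$, evaluating (6) over $\Gamma_j$, and lifting the result to $W_j^+$. The first and last maps do not depend on $x$. By Step 2, $\Delta_j$ has a factorization with

$$\frac{2^m\sigma'}{M}\dim V\ \text{ cells and at most }\ \frac{2^m\tau'}{M}\dim V\ \text{ nonzero entries.} \tag{10}$$

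Both encoders of this step have at least as many outputs as inputs, since $\sigma'\ge D'\ge M$.

*Step 4: Majority.* Let $\mathrm{Maj}$ be the multilinear polynomial that equals the majority function on $\{0,1\}^t$. It has integer coefficients. For $a\in\{0,1\}$,

$$\mathrm{Maj}(a+\delta_1,\dots,a+\delta_t)=a+\sum_{|S|>t/2}\mu_S(a)\prod_{i\in S}\delta_i \tag{11}$$

for some integers $\mu_S(a)$, where $S$ ranges over subsets of $\{1,\dots,t\}$. Indeed, let $|S|<t/2$, and set the variables outside $S$ to zero. The resulting multilinear polynomial equals $a$ on $\{0,1-2a\}^S$, so it is constant.

The new scheme has row space $V^{\otimes t}$, so $N=(\dim V)^t$. For a linear map $L$, let $L^S$ act as $L$ in the tensor positions in $S$ and as the identity in the others. Operators in different positions commute. Evaluate $\mathrm{Maj}$ at the $t$ copies of $\Phi_j$, using (11) once with $a=0$ and once with $a=x_j$. By (9),

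$$\sum_{|S|>t/2}\mu_S(0)\,\Phi_j^S=x_jI+\sum_{|S|>t/2}\mu_S(x_j)\,\Delta_j^S.$$

Apply this to $c_j$ and sum over $j$:

$$\sum_jx_jc_j=\sum_{|S|>t/2}\mu_S(0)\,Y(x)^S\Big(\sum_jQ_j^Sc_j\Big)-\sum_{|S|>t/2}\sum_j\mu_S(x_j)\,\Delta_j^Sc_j. \tag{12}$$

*Step 5: Counting.* Factor each term of (12) by Kronecker products, absorbing the scalars $\mu_S$ into $Z(x)$. Let $s=|S|$.

In a term of the first sum, $\sum_jQ_j^Sc_j$ does not depend on $x$. The encoder computes it in $O(DN+M^sN)$ instructions. The term then has $\sigma'^sN$ cells and at most $\tau'^sN$ nonzero entries.

By (10), a term of the second sum has $(2^m\sigma'/M)^sN\ge N$ cells and at most $(2^m\tau'/M)^sN$ nonzero entries. Here $2^m\sigma'/M=M^{o(1)}$ and $2^m\tau'/M\le M^{-\alpha+o(1)}$. Using (5) and $t/2<s\le t$, we obtain

$$\sigma\le2^t\big(M^{t(1+o(1))}+D\,M^{o(t)}\big)=D^{1+o(1)},$$

$$\tau\le2^t\big(M^{t(1-\alpha+o(1))}+D\,M^{(-\alpha+o(1))t/2}\big)\le D^{1-\alpha/2+o(1)}.$$

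For each $S$ there are at least $DN+M^sN$ cells, which pays for the sums $\sum_jQ_j^Sc_j$. With Steps 1 and 2, the whole encoder uses $(\log\Lambda)^{O(1)}$ instructions per cell.

There are at most $2^t(D+1)$ terms, each with matrix dimensions at most $(|\Gamma|\Lambda')^t$. Hence all dimensions are at most $\Lambda$. Every construction above, including the greedy search, takes $\Lambda^{O(1)}$ operations. □

### Proof of Theorem 2.1

Apply Lemma 2.2 three times to the family of Lemma 2.1. The resulting family has exponent $1/8$. With $\ell=\log D$, the three inner lengths satisfy

$$\log D'=O(\log^2\ell),\quad\log D''=O((\log\log\ell)^2),\quad\log D'''=O((\log\log\log\ell)^2).$$

Thus $D'''=o(\log\ell)$, and the innermost scheme has $\log\Lambda\le\ell^{o(1)}$. The next two levels keep this bound, because their parameters are polylogarithmic in $\ell$. The outermost scheme therefore has $\log\Lambda=O(\ell^2\log^4\ell)$.

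Take $D=G^9$. Since $\gamma<1/2$, we have $\log\Lambda=o(\log n)$. We may assume that $n$ is large, so $\log\Lambda\le w'$ and $\Lambda^{O(1)}=n^{o(1)}$.

Scale $A$ to an integer matrix, pad it with zeros, and cut it into $N\times D$ blocks. Write down the program for $E$ once and run it on every block. This takes

$$O(n^2)\cdot(\sigma/D)\cdot(\log\Lambda)^{O(1)}=n^2D^{o(1)}=O(n^2G^\eta)$$

operations.

Given $x$, write down $Z(x_I)$ as a list of nonzero entries for each block of columns $I$. This takes $n^{1+o(1)}$ operations in all. For each block of rows, add the images of its encoded blocks under the matrices $Z(x_I)$, and then apply $R$ once. The additions take

$$O(n^2\tau/D)=n^2D^{-1/8+o(1)}=O(n^2/G)$$

operations. Clearing the sums and applying $R$ take $n^{1+o(1)}$ operations in all.

By linearity, the result is $Ax$ modulo $2^{w'}+1$. For a large enough $w'=\Theta(w)$, this determines the integer product. □

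### Proof of Corollary 2.1

Write the vector as $\delta z$. At most $n/G^2$ entries of $z$ have absolute value at least $2^{p+1}G$. Multiplying the corresponding columns directly costs $O(n^2/G^2)$. The positive and negative parts of the remaining entries have $O(p+\log G)$ binary digits. Apply Theorem 2.1 to each vector of digits and combine the results. □

### Proof of Lemma 3.1

Let $v^*=A^{-1}r$ and $X=\|v^*\|\ge\|r\|$. Without rounding, the error $e_i=v_i-v^*$ satisfies

$$e_{i+1}=2(I-A^TA)e_i-e_{i-1},\qquad e_{-1}=e_0=-v^*.$$

Consider a right singular vector with singular value $s$, and write $1-s^2=\cos\phi$ with $0<\phi\le\pi/2$. Along this vector, $e_i$ is $e_0$ multiplied by $\cos((i+\frac12)\phi)/\cos(\phi/2)$. Hence the exact iterates have norm at most $3X$.

The average of these factors over $0\le i<T$ is $\sin(T\phi)/(T\sin\phi)$, and $\sin\phi=s\sqrt{2-s^2}\ge s$. So the exact average $\bar v$ satisfies

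$$\|r-A\bar v\|\le X/T=X/(8k).$$

Now include rounding, and suppose that the computed iterates so far have norm at most $4X$. By (2), the brackets perturb one step by at most $18\cdot2^{-p}X$. Fixed-point arithmetic with sufficiently many $O(w)$ bits adds at most $2\cdot2^{-p}X$, because $X\ge\|r\|\ge2^{-O(w)}$.

A perturbation is carried $i$ steps forward by $U_i(I-A^TA)$, where $U_i$ is the Chebyshev polynomial of the second kind. This matrix has norm at most $i+1$. Each computed iterate therefore differs from the exact one by at most

$$10T^2\,2^{-p}X\le X/(8k).$$

This also maintains the bound $4X$, by induction. Forming and rounding the average adds at most $X/(8k)$. The final residual is at most $3X/(8k)$, and the two consequences follow from (3). □

### Proof of Theorem 3.1

By Lemma 3.1, each pass halves both $\|r\|$ and $\|A^{-1}r\|$. This proves the accuracy if all passes are performed. If the algorithm stops early, then $\|A^{-1}r\|\le k\|r\|\le\varepsilon\|b\|\le\varepsilon\|A^{-1}b\|$, and both inequalities again hold.

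Each correction has norm at least $\|r\|/2$. It is therefore a multiple of a power of two that is at least $2^{-p-2}\|r\|/\sqrt n$. The stopping test keeps $\|r\|$ above $\varepsilon\|b\|/k$. Hence $x$ and $r$ are maintained exactly with $O(w)$ bits throughout.

Choose $\gamma<\gamma'<1/2$ and

$$G=\big\lfloor\min\{K^2,\,2^{(\log n)^{\gamma'}}\}\big\rfloor.$$

Theorem 2.1, with parameters $\eta/2$ and $\gamma'$, bounds the preprocessing by $O(n^2K^\eta)$. There are $O(K)$ products with short vectors. By Corollary 2.1 they take

$$O\big(n^2K\log(kG)/G\big)$$

operations, which also covers the vector operations. If $G=K^2$, this is $O(n^2)$. Otherwise $\log(kG)=O(\log n)$, and it is $O(n^2K2^{-(\log n)^\gamma})$. □

### Proof of Theorem 4.1

Let $\mathcal B(v)$ be the matrix with rows $(A_jv)^T$, and let $\beta=\max_{\|v\|=1}\|\mathcal B(v)\|$. Then

$$J(x+v)=J(x)+\mathcal B(v),\qquad F(x+v)=F(x)+J(x)v+\tfrac12\mathcal B(v)v. \tag{13}$$

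*Curvature.* By (4) and (13), exact Newton steps with a small enough fixed damping decrease $\|F\|$ geometrically. Their lengths are summable, so they converge to a root $x^*$.

Along a ray from $x^*$, the residual is at most the distance traveled, as long as the ray remains in the level set. By continuity, the ball of radius $f_0$ about $x^*$ lies in the level set. On this ball, $\|\mathcal B(v)\|=\|J(x^*+v)-J(x^*)\|\le2$. Hence $\beta\le2/f_0$.

*First phase.* Let $s$ be the largest power of two not exceeding $1/(9k^2)$. At the current point, apply Algorithm 1 to $J$ and $r=-F$, using ordinary products. This gives a short vector $d$ with $\|F+Jd\|\le\frac12\|F\|$ and $\|d\|\le\frac32k\|F\|$. By (13),

$$\|F(x+sd)\|\le\big(1-\tfrac s2+\tfrac94k^2s^2\big)\|F(x)\|\le\big(1-\tfrac s4\big)\|F(x)\|.$$

After $O(k^2\log k)$ steps we have $\|F\|\le f_0/(10k^2)$, and the phase ends.

To update $J$ and $F$ by (13), preprocess all $n$ matrices $A_j$ with $G=k^3$. For large $n$, Theorem 2.1 allows this with parameters $\eta/3$ and any $\gamma'\in(\gamma,1/2)$. The preprocessing costs $O(n^3k^\eta)$. Since $sd$ is short, each update costs $O(n^3k^{-3}\log k)$, so all updates cost $O(n^3)$. The calls to Algorithm 1 cost $O(n^2k^3\log k)=O(n^3)$.

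*Second phase.* Apply Algorithm 2 to $Jd=-F$, using ordinary products and no preprocessing. This gives $\|F+Jd\|\le\varepsilon\|F\|$ and $\|d\|\le2k\|F\|$. While $\|F\|>\varepsilon f_0$, (13) gives

$$\|F(x+d)\|\le\varepsilon\|F(x)\|+\frac{4k^2\|F(x)\|^2}{f_0}\le\frac{5k^2\|F(x)\|^2}{f_0}.$$

Thus $5k^2\|F\|/f_0$ starts at or below $1/2$, and each step replaces it by at most its square. So $O(\log\log(4/\varepsilon))$ steps suffice. Each takes $O(n^3+n^2K)=O(n^3)$ operations with direct evaluation of $F$ and $J$.

In both phases, every right-hand side passed to Algorithm 1 has norm at least $\varepsilon^2f_0/(10k^2)$. As in the proof of Theorem 3.1, all corrections therefore lie on one grid of spacing $2^{-O(w)}$. Their total length is $O(kf_0)$. Hence $x$, $J(x)$, and $F(x)$ are maintained exactly with $O(w)$ bits. □
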